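# Exact Regret Constants for Online Load Balancing with Any Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with global costs. A learner repeatedly splits a unit job among $K$ machines whose speeds are set by an adversary, and is charged the $\ell_p$ norm of the final loads. The best published bounds on the regret against the best static split grow as $\sqrt T$. We determine the minimax regret, including its leading constant, for every $K$ and every $p\in(1,\infty]$. For finite $p$ it is asymptotic to $\kappa_{p,K}\ln T$, with $\kappa_{p,K}$ in closed form. For the makespan it is asymptotic to $(3\omega_K^2T)^{1/3}$, where $\omega_K$ is the value of a variational problem over convex functions and $\omega_2=\pi/32$. Our method adapts the Bellman-Pareto frontier of Tal and Sabag from online bookmaking to a game whose benchmark is revealed only at the end.

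## 1 Introduction

A dispatcher must split work among servers before it knows how slow each server will be. What matters in the end is often the load of the busiest server, or another norm of the load vector. Such objectives are not sums over rounds, so the usual regret bounds do not apply to them.

We consider the model of Even-Dar, Kleinberg, Mannor and Mansour (2009). In round $t$ the learner chooses a distribution $r_t$ over $K$ machines, and the adversary then chooses losses $\ell_t\in[0,1]^K$. The loads grow by the coordinatewise product $r_t\odot\ell_t$. The minimax regret is

$$R^{(p)}_{T,K}=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\ \Big\{\Big\|\sum_{t=1}^T r_t\odot\ell_t\Big\|_p-\min_{r}\Big\|r\odot\sum_{t=1}^T\ell_t\Big\|_p\Big\}.\tag{1}$$

The case $p=1$ is prediction with expert advice. The case $p=\infty$ is the *makespan*.

Even-Dar et al. (2009) obtained sublinear regret from approachability (Blackwell, 1956), and proved the bound $O(\sqrt T\log K)$ for the makespan. Rakhlin, Sridharan and Tewari (2011) improved this nonconstructively to $O(\sqrt{T\log K})$, and Liu, Hatano and Takimoto (2021) attained that bound in polynomial time. Kwon (2021) gave bounds for all $p>1$ with explicit dependence on $p$ and $K$. Logarithmic regret is known for stochastic losses (Even-Dar, Mannor and Mansour, 2010), but all these adversarial bounds grow as $\sqrt T$. We know of no published matching lower bound for any $p>1$.

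The difficulty is that two things are settled only after the last round: which machines dominate the norm, and which static split is best. Tal and Sabag (2025) overcame the first obstacle in online bookmaking, extending work of Bhatt, Ordentlich and Sabag (2025). They characterized the set of all residual loss vectors that can be guaranteed, which they call the *Bellman-Pareto frontier*. The optimal action equalizes over the extreme moves of the opponent, and requiring it to sum to one determines the frontier.

We follow this plan for (1). The bookmaking frontier lies on the zero set of an explicit polynomial. We have no such formula here, and instead locate the frontier from both sides accurately enough to identify the leading constant.

**Contributions**

- For $1<p<\infty$ and every $K$, we give $\lim_T R^{(p)}_{T,K}/\ln T$ in closed form.
- We give a horizon-free algorithm, with $O(K)$ work per round, that comes arbitrarily close to this constant.
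- For the makespan and every $K$, we prove that $R^{(\infty)}_{T,K}/T^{1/3}$ converges, and we characterize the limit.
- We evaluate this limit for two machines, and show that it is of order $K^{-1/3}$ in general.

**Paper Structure.** Section 2 sets up the game and Section 3 states the results. Section 4 gives the main proofs and Section 5 concludes. Technical lemmas are proved in the appendices.

## 2 Problem Setting

### 2.1 Preliminaries

**Notation.** Throughout, $K\ge2$. The simplex in $\mathbb R^K$ is $\Delta$, with vertices $e_1,\dots,e_K$, and $\|\cdot\|$ is the Euclidean norm. Scalar functions, products and quotients act on vectors coordinatewise. We put $q=p/(p-1)$, with $q=1$ when $p=\infty$. For a quantity $X$, we write $X^+$ for its value after the current round and $\mathsf dX=X^+-X$. Implied constants may depend on $p$, on $K$, and on parameters fixed earlier in the same proof.

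By Hölder's inequality, the benchmark for cumulative losses $L$ is

$$C_p(L):=\min_{r\in\Delta}\|r\odot L\|_p=\Big(\sum_kL_k^{-q}\Big)^{-1/q}=\min_{b\ge0,\ \|b\|_q=1}\ \sum_kb_k^{q+1}L_k.\tag{2}$$

Hence $C_p$ is concave, and $C_p(L+m\mathbf 1)\le C_p(L)+m$ for $m\ge0$. To a positive vector $M$, which will be $L$ or a shift of it, we attach

$$C=C_p(M),\qquad b_k=C/M_k,\qquad \beta_k=b_k^q.\tag{3}$$

The vector $\beta\in\Delta$ is the best static split for $M$.

### 2.2 Problem Formulation

A strategy maps $\ell_1,\dots,\ell_{t-1}$ to $r_t\in\Delta$. The state consists of the loads $s=\sum_t r_t\odot\ell_t$ and the cumulative losses $L=\sum_t\ell_t$. The adversary can end the game early by playing zero losses. Thus a guarantee for round $T$ also holds in every earlier round.

Randomization does not help, even against a loss sequence fixed in advance. By Jensen's inequality, replacing each $r_t$ by its mean does not increase the expected regret.

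### 2.3 Barriers

Let $\mathbb V=\{z\in\mathbb R^K:\sum_kz_k=0\}$. Fix $\beta$ in the interior of $\Delta$ and put $|z|_\beta^2=\sum_kz_k^2/\beta_k$.

A law $P$ on $\{0,1\}^K\setminus\{0\}$ is *$\beta$-balanced* if $\beta_k\,\mathbb E_P\ell_k$ has the same value $c_P$ for all $k$. Under such a law, the split $\beta$ loads all machines equally on average.

For a $C^2$ function $\psi:\mathbb V\to\mathbb R$ with positive definite Hessian, write

$$\|y\|^2_{\psi,z}=\max_{\vartheta\in\mathbb V}\big\{2\vartheta\cdot y-\vartheta^\top\nabla^2\psi(z)\vartheta\big\},\qquad y\in\mathbb R^K.$$

**Definition 1 (Barrier and Width).** Such a function $\psi$ is a *$\beta$-barrier* if

$$\tfrac12\,\mathbb E_P\|\beta\odot\ell\|^2_{\psi,z}\ \le\ 1+c_P|z|_\beta^2\qquad\text{for all }z\in\mathbb V\text{ and all }\beta\text{-balanced }P.\tag{4}$$

Its *width* is $\max_k\lim_{t\to\infty}\psi(t(e_k-\beta))/t$. Let $\omega(\beta)$ be the infimum of the widths of $\beta$-barriers, and let $\omega_K=\sup_\beta\omega(\beta)$.

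Both the width and the left side of (4) are convex in $\psi$, so $\omega(\beta)$ is the value of a convex program.

We will use one auxiliary function, $\psi_0(z)=\sum_k\varphi(z_k)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=(1+t^2)^{-3/4}$. It is nonnegative, has bounded gradient, and satisfies $\nabla^2\psi_0(z)\succeq(1+\|z\|)^{-3/2}I$.

## 3 Main Results

Our first result covers every finite $p>1$.

> **Theorem A (The Regret Factor for $\ell_p$ Costs).** For every $K\ge2$ and $1<p<\infty$,
> $$\lim_{T\to\infty}\frac{R^{(p)}_{T,K}}{\ln T}=\kappa_{p,K}:=\frac q4\ \max_{m\in\{2,\dots,K\}}\ \frac{m-1}{m^{1+1/q}}.$$

The Euclidean cost illustrates the formula.

- For $K=2$, we have $R^{(2)}_{T,2}\sim\dfrac{\ln T}{4\sqrt2}$.
- For every $K\ge3$, we have $R^{(2)}_{T,K}\sim\dfrac{\ln T}{3\sqrt3}$.

The function of $m$ peaks at $q+1$, so the constant stops changing once $K\ge\lceil q+1\rceil$.

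The makespan has a different growth rate.

> **Theorem B (The Regret Factor for the Makespan).** For every $K\ge2$,
> $$\lim_{T\to\infty}\frac{R^{(\infty)}_{T,K}}{T^{1/3}}=\big(3\omega_K^2\big)^{1/3}.$$

> **Theorem C (The Size of the Makespan Factor).** We have $\omega_2=\pi/32$, and for every $K\ge2$,
> $$\frac{\pi\sqrt{2K}}{64(K-1)}\ \le\ \omega_K\ \le\ \frac{\pi}{8\sqrt K}.$$

Thus $R^{(\infty)}_{T,2}\sim(3\pi^2T/1024)^{1/3}\approx0.307\,T^{1/3}$. For every $K$, the limit of $R^{(\infty)}_{T,K}/(T/K)^{1/3}$ lies between $0.24$ and $0.78$.

**Remark 1 (Scope).** The limits are taken with $p$ and $K$ fixed. For $K\ge3$ we have no closed form for $\omega_K$. The strategy behind Theorem B uses the horizon and nearly optimal barriers, and we make no claim about its running time.

### 3.1 The Strategy for Finite $p$

Given loads $s$ and a positive vector $M$, use the notation (3). Write $\langle f\rangle=\sum_k\beta_kf_k$, and let $\operatorname{Var}$ be the corresponding variance. Let $\varrho\ge0$ be a smooth function, supported near $1$, that equals $(u-1)^2/2$ on a smaller neighborhood of $1$. Define

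$$u_k=\frac{s_k}{\|s\|_p\,b_k^{q-1}},\qquad D(u)=\frac{u^p-1}p-(u-1),\qquad Q=C\langle\varrho(u)\rangle.$$

We often omit the argument $u$. Note that $\langle u^p\rangle=1$ and $\langle D\rangle=1-\langle u\rangle\in[0,1]$. Both $\langle D\rangle$ and $Q$ vanish when the loads are proportional to those of the best static split.

For a parameter $\mu\in[0,p-1)$, put $j=p-1-\mu$ and

$$J=qu\varrho'-(q+1)\varrho,\qquad x^0=1+\frac{1-u^p}q+\mu\big(J-\langle J\rangle\big),\qquad n=\frac{q^2j}2\,b(1-\beta).$$

Then $\langle x^0\rangle=1$. The functions $\varrho,B$ and the constants $c_0,m$ below are chosen in Section 4.4.

**Algorithm 1.** Start with $M=m\mathbf 1$ and virtual loads $s=\beta\odot M$. In each round:

1. Set $\mu=-B'(Q)$ and $x=\big[x^0+c_0(D-\langle D\rangle)-(n-\langle n\rangle)/C\big]_+$.
2. Play $r=\beta\odot x/\langle x\rangle$ and observe $\ell$.
3. Add $\beta\odot x\odot\ell$ to $s$, and add $\ell$ to $M$.
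4. If $\|s\|_p<C_p(M)$, scale $s$ up to norm $C_p(M)$.

Since $\langle x\rangle\ge1$, the virtual loads dominate the true ones. The algorithm does not use $T$.

## 4 Proofs and Key Ideas

Sections 4.1–4.3 treat the makespan, and Section 4.4 treats finite $p$. Section 4.5 deduces the theorems.

Besides the frontier, we borrow several standard ideas. Lemma 2 is a martingale splitting in the style of Aumann and Maschler (1995). The potential in Section 4.3 is of the regularized-leader type used for approachability by Abernethy, Bartlett and Hazan (2011) and Kwon (2021). Passing to a continuum limit follows Drenska and Kohn (2020). Condition (4) is a Legendre-dual relative of the state-constrained ergodic problems of Lasry and Lions (1989). We use no theorem from these works.

### 4.1 Decisive Adversaries

The following is the analogue of the reduction to decisive gamblers in bookmaking.

**Lemma 1.** The value (1) is unchanged if the losses are restricted to $\{0,1\}^K$.

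*Proof.* Let $V_0(s,L)=\|s\|_p-C_p(L)$ and $V_{H+1}(s,L)=\min_r\max_\ell V_H(s+r\odot\ell,L+\ell)$. The function $V_0$ is convex. If $V_H$ is convex, the inner expression is convex in $\ell$, so its maximum is at a vertex. It is also jointly convex in $(s,L,r)$, so $V_{H+1}$ is convex. ∎

### 4.2 The Bellman-Pareto Frontier

Let $p=\infty$, fix an interior $\beta$, and put $\delta(\ell)=\sum_k\beta_k^2\ell_k$. By (2), $C_\infty(L)\le\delta(L)$. For a lower bound we may therefore use $\delta$ as the benchmark.

**Definition 2 (Achievable Residual Vectors).** A vector $v$ is *$H$-achievable* if some strategy guarantees $s\le v+\delta(L)\mathbf 1$ at all times $0,\dots,H$. Let $\mathcal A_H$ be the set of these vectors. Its lower boundary is the *Bellman-Pareto frontier*, which we describe by the concave function

$$h_H(\lambda)=\inf_{v\in\mathcal A_H}\lambda\cdot v,\qquad\lambda\in\Delta.$$

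Achievable vectors are nonnegative, and $R\mathbf 1\in\mathcal A_T$ whenever $R>R^{(\infty)}_{T,K}$. Therefore $0\le h_0\le\dots\le h_T\le R^{(\infty)}_{T,K}$, and

$$h_H(\beta)\min_k\frac{\lambda_k}{\beta_k}\ \le\ h_H(\lambda)\ \le\ h_H(\beta)\max_k\frac{\lambda_k}{\beta_k}.\tag{5}$$

The Bellman update yields inequalities that are linear in $h$. This is what allows us to average and smooth the frontier.

**Lemma 2 (Splitting).** Let $(\ell,\tilde\lambda)\in[0,1]^K\times\Delta$ be a finitely supported random pair with $\mathbb E\tilde\lambda=\lambda$. Then

$$h_{H+1}(\lambda)\ \ge\ \mathbb E\,h_H(\tilde\lambda)+\min_k\mathbb E[\tilde\lambda_k\ell_k]-\mathbb E\,\delta(\ell).$$

*Proof.* Let $v\in\mathcal A_{H+1}$, and let $r$ be the first move of a strategy achieving it. Then $v-r\odot\ell+\delta(\ell)\mathbf 1\in\mathcal A_H$ for every $\ell$. Take the inner product with $\tilde\lambda$, take expectations, and use $r\in\Delta$. ∎

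**Proposition 3 (The Frontier Yields a Barrier).** For every interior $\beta$, we have $\liminf_T (R^{(\infty)}_{T,K})^3/T\ge3\omega(\beta)^2$.

*Proof.* Suppose that $(R^{(\infty)}_{T,K})^3\le3w_0^2T$ along a sequence $T\to\infty$, and fix $w>w_0$. We show that $\omega(\beta)\le w$.

*Step 1: a window in which the frontier moves slowly.* Put $g_H=h_H(\beta)+\epsilon T^{1/3}$, with $\epsilon>0$ so small that $\limsup g_T^3/T<3w^2$. Let $N=\lceil T^{5/6}\rceil$. By the pigeonhole principle, for large $T$ there is a window $[H_0,H_0+N]\subseteq[0,T]$ over which $g_H^3$ grows by at most $3w^2N$. With $\rho=g_{H_0}/w=\Theta(T^{1/3})$, this gives

$$g_{H_0+N}-g_{H_0}\le N/\rho^2=o(\rho).\tag{6}$$

Define the convex function

$$\psi_T(z)=\frac1N\sum_{H=H_0}^{H_0+N-1}\big[h_H(\beta)-h_H(\beta+z/\rho)\big].$$

By (5) and (6), $|\psi_T(z)|=O(\|z\|)$ and $\psi_T(z)\le(w+o(1))\max_k(-z_k/\beta_k)$. Hence a subsequence converges locally uniformly on $\mathbb V$ to a convex $\psi$ of width at most $w$.

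*Step 2: splitting.* Fix a balanced law $P$, write $c=c_P$, and fix vectors $\vartheta_\ell\in\mathbb V$ with $\mathbb E_P\vartheta_\ell=0$. For $z$ in a bounded set, put $\lambda=\beta+z/\rho$ and $\tilde\lambda=\lambda+\vartheta_\ell/\rho^2$. Then

$$m_k:=\mathbb E[\tilde\lambda_k\ell_k]=c(1+a_k),\qquad a_k=\frac{z_k}{\rho\beta_k}+\frac{\mathbb E[\vartheta_{\ell,k}\ell_k]}{c\rho^2}.$$

Let $m_*=\min_km_k$. Apply Lemma 2 with each $\ell_k$ multiplied by $m_*/m_k\le1$. The last two terms of the lemma become

$$m_*\Big(1-\sum_k\frac{\beta_k}{1+a_k}\Big)=\frac{\mathbb E[\vartheta_\ell\cdot(\beta\odot\ell)]-c|z|_\beta^2}{\rho^2}+O(\rho^{-3}),$$

where we used $\sum_kz_k=0$.

Now sum over the window. By (5) and (6), $h_{H_0+N}(\lambda)-h_{H_0}(\lambda)\le N/\rho^2+O(1)$. Since $N/\rho^2\to\infty$, we obtain, locally uniformly in $z$,

$$\rho^2\big[\mathbb E\psi_T(z+\vartheta_\ell/\rho)-\psi_T(z)\big]\ \ge\ \mathbb E[\vartheta_\ell\cdot(\beta\odot\ell)]-c|z|_\beta^2-1-o(1).\tag{7}$$

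*Step 3: smoothing.* Convolve (7) with a smooth, symmetric, compactly supported probability density on $\mathbb V$, under which $|\cdot|^2_\beta$ has mean $\tau>0$. The smoothed functions converge locally with all derivatives to the smoothing $\bar\psi$ of $\psi$. Since $c\le1$, the limit gives

$$\mathbb E\Big[\vartheta_\ell\cdot(\beta\odot\ell)-\tfrac12\vartheta_\ell^\top\nabla^2\bar\psi(z)\vartheta_\ell\Big]\le(1+\tau)\big(1+c|z|_\beta^2\big).$$

This remains true for $\bar\psi+\tau\psi_0$, whose Hessian is positive definite. For that function, the $\vartheta_\ell$ maximizing the bracket is linear in the projection of $\beta\odot\ell$ onto $\mathbb V$. It has mean zero because $P$ is balanced, so it is a permitted choice.

Thus $(1+\tau)(\bar\psi+\tau\psi_0)$ is a $\beta$-barrier of width at most $w+O(\tau)$. Let $\tau\to0$. ∎

### 4.3 From Barriers to Strategies

In the actual game, the best split $\beta$ moves. Two lemmas deal with this. The first covers the opening rounds, when $\beta$ can move quickly.

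**Lemma 4.** Let $C=C_\infty(L+K\mathbf 1)$. Some strategy guarantees $\|s\|_\infty\le C+200\,C^{1/3}$ at all times.

**Lemma 5.** Let $\omega>\omega_K$, and let $\mathcal K$ be a compact subset of the interior of $\Delta$. There is a finite convex combination $\psi_\beta=\sum_i\chi_i(\beta)\psi_i$, with smooth weights $\chi_i$, that is a $\beta$-barrier of width at most $\omega$ for every $\beta\in\mathcal K$. Each $\psi_i$ is $C^2$, vanishes at $0$, is bounded below, and has bounded gradient. Moreover, $\nabla^2\psi_i(z)\succeq a(1+\|z\|)^{-3/2}I$ for some $a>0$.

The proofs are in Appendices A and B.

**Proposition 6.** We have $\limsup_T (R^{(\infty)}_{T,K})^3/T\le3\omega_K^2$.

*Proof.* Fix $\omega>\omega_K$ and $\alpha,\theta\in(0,1)$. By Lemma 1 we take $\ell\in\{0,1\}^K$. We skip rounds with $\ell=0$, since they change nothing. Let $M=L+K\mathbf 1$, with $C$ and $\beta$ as in (3).

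Use Lemma 4 until $C$ first reaches $\alpha T$, say with value $C_0\le\alpha T+1$. From then on, for large $T$, $\beta$ lies in $\mathcal K=\{\beta\in\Delta:\min_k\beta_k\ge\alpha/2\}$. Take $\psi_\beta$ from Lemma 5, and let $s$ denote the loads accumulated after the switch.

Let $\rho^3$ start at $\rho_0^3=3(1+2\theta)T/\omega$ and decrease by $3(1+\theta)/\omega$ per round. Then $\rho=\Theta(T^{1/3})$ and $\omega\,\mathsf d\rho=-(1+\theta+o(1))\rho^{-2}$. Define

$$G(\lambda)=\psi_\beta(\rho(\lambda-\beta))-\omega\rho,\qquad\Phi=\max_{\lambda\in\Delta}\{\lambda\cdot s-G(\lambda)\}-C.$$

Here $-G$ plays the role of $h_H$. The width bound gives $G(e_k)\le0$, so $\Phi\ge\|s\|_\infty-C$. Initially $\Phi\le\omega\rho_0-C_0+O(1)$.

It suffices to keep $\mathsf d\Phi\le0$. The total regret is then at most

$$\omega\rho_0+200(\alpha T+1)^{1/3}+O(1),$$

whether or not the switch occurs. Letting $\alpha,\theta\to0$ and $\omega\to\omega_K$ gives the claim.

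Let $\lambda$ attain the maximum in $\Phi$, and put $z=\rho(\lambda-\beta)$. Let $\mathcal D(\lambda')=G(\lambda')-G(\lambda)-\nabla G(\lambda)\cdot(\lambda'-\lambda)$. By first-order optimality of $\lambda$, we have $\mathsf d\Phi\le\max_{\lambda'\in\Delta}(\mathrm I+\mathrm{II}+\mathrm{III})$, where

$$\mathrm I=\lambda\cdot(r\odot\ell)-\mathsf dC,\qquad\mathrm{II}=(\lambda'-\lambda)\cdot(r\odot\ell)-\mathcal D(\lambda'),\qquad\mathrm{III}=G(\lambda')-G^+(\lambda').$$

Since $C$ and all $M_k$ are $\Theta(\rho^3)$,

$$\mathsf dC=\delta(\ell)+O(\rho^{-3}),\qquad\mathsf d\beta_k=\frac{\beta_k}C\big(\delta(\ell)-\beta_k\ell_k\big)+O(\rho^{-6}).\tag{8}$$

The derivatives of $G$ in $\beta$ and in $\rho$ are $O(\rho)$ and $O(1)$. Hence $\mathrm{III}=O(\rho^{-2})$ uniformly in $\lambda'$. We also use the identity

$$\Sigma:=\sum_k\frac{\beta_k^2}{\lambda_k}=1+\rho^{-2}\sum_k\frac{z_k^2}{\lambda_k}.\tag{9}$$

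*Case 1: $\|z\|>N$, for a large constant $N$.* Play $r_k=\beta_k^2/(\Sigma\lambda_k)$. If some $\lambda_k=0$, play $e_k$ and read $\Sigma=\infty$. Since $\delta(\ell)\ge\alpha^2/4$ and $\|z\|^2\le2\rho^2$,

$$\mathrm I=-(1-1/\Sigma)\delta(\ell)+O(\rho^{-3})\le-\frac{\alpha^2\|z\|^2}{12\rho^2}+O(\rho^{-3}).$$

On the ball of radius $\|z\|/\rho$ about $\lambda$, the function $G$ is strongly convex with modulus $a\rho^2(3\|z\|)^{-3/2}$. The modulus times the radius tends to infinity. So $\mathrm{II}\le0$ on the boundary of this ball and, by concavity, outside it. Inside the ball, $\mathrm{II}\le O(\|z\|^{3/2}\rho^{-2})$.

Altogether, $\rho^2\,\mathsf d\Phi\le-\alpha^2\|z\|^2/12+O(\|z\|^{3/2})$. This is negative once $N$ is large. Fix such an $N$.

*Case 2: $\|z\|\le N$.* If $\|\lambda'-\lambda\|\ge\rho^{-3/2}$, then $\mathcal D(\lambda')=\Omega(\rho^{1/2}\|\lambda'-\lambda\|)$, so $\mathrm{II}\le-\Omega(\rho^{-1})$. The move below has $\mathrm I=O(\rho^{-2})$, so these $\lambda'$ are harmless.

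For the remaining $\lambda'$, and for $r=\beta+o(1)$, Taylor's theorem gives

$$\rho^2\,\mathrm{II}\le\tfrac12\|\beta\odot\ell\|^2_{\psi_\beta,z}+o(1),\qquad\rho^2\,\mathrm{III}=\rho^3\nabla\psi_\beta(z)\cdot\mathsf d\beta-(1+\theta)+o(1).$$

By (8), $\rho^3\nabla\psi_\beta(z)\cdot\mathsf d\beta=f\cdot\ell+o(1)$ for a bounded vector $f$ that does not depend on $\ell$. The linear part of $\mathsf d\beta$ vanishes at $\ell=1/\beta$, so $\sum_kf_k/\beta_k=0$.

We now equalize over the decisive losses. By linear programming duality and (4),

$$\min_{A:\ \sum_kA_k/\beta_k=-|z|_\beta^2}\ \max_{\ell\ne0}\Big\{A\cdot\ell+\tfrac12\|\beta\odot\ell\|^2_{\psi_\beta,z}\Big\}=\max_{P\text{ balanced}}\Big\{\tfrac12\mathbb E_P\|\beta\odot\ell\|^2_{\psi_\beta,z}-c_P|z|_\beta^2\Big\}\le1.$$

A minimizer $A$ is bounded: the losses $e_k$ give $A_k\le1$, and the linear constraint then bounds $A$ from below. Play

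$$r_k=\frac{\beta_k^2+\rho^{-2}(A_k-f_k+t)}{\lambda_k},$$

where the scalar $t$ makes $r$ sum to one. By (9), $t=o(1)$. Hence $r=\beta+o(1)$ lies in $\Delta$, and $\rho^2\,\mathrm I=(A-f)\cdot\ell+o(1)$.

Adding the three terms gives $\rho^2\,\mathsf d\Phi\le-\theta+o(1)$. All error terms are uniform, since $(\beta,z)$ ranges over a compact set. ∎

### 4.4 The Frontier for Finite $p$

For $1<p<\infty$, we bound the frontier from both sides by level sets built from

$$F_\mu=\|s\|_p-C-\mu Q.$$

The two bounds meet at $j=p-1-\mu=1/(2q)$. With the notation of Section 3.1, put

$$\Gamma=D-\mu\varrho,\qquad g=\Gamma',\qquad S=q(ug-\Gamma)g-(1+g)\Gamma.$$

The function $S$ is the slack left by the equalizing move $x^0$. Near $u=1$,

$$S=j\big(qj-\tfrac12\big)(u-1)^2+O(|u-1|^3).\tag{10}$$

Also define

$$\kappa(\beta)=\frac q4\sum_k\beta_k^{1+1/q}(1-\beta_k),\qquad\kappa=\max_{\beta\in\Delta}\kappa(\beta),\qquad\text{so that}\quad\langle n\rangle=2qj\,\kappa(\beta).$$

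Fix $\theta\in(0,1)$, and set $\mu_0=p-1-\frac{1+\theta}{2q}>0$ and $u_1=(6q)^{1/p}$.

**Lemma 7.** One can choose $\varrho$, with arbitrarily small support and $C^1$ norm, and $c_1>0$, so that $S\ge c_1D$ on $[0,u_1]$ for all $\mu\in[0,\mu_0]$.

Fix this $\varrho$. Write $\bar D=\min\{D,1\}$ and $\eta_k^2=\bar D(u_k)+\langle D\rangle+1/C$. Consider a round in which $s^+=s+\beta\odot x\odot\ell$ and $M^+=M+\ell$. Put $y=b\odot\ell$ and $\delta=\langle y\rangle$.

**Lemma 8 (One Round).** Suppose that $\|s\|_p=C+O(C^{1/4})$, that $x\ge0$ is bounded, and that $x_k=0$ whenever $u_k>u_1$. The following hold as $C\to\infty$, uniformly in $\beta$, $\mu$ and $\ell$.

1. We have $\mathsf d\ln C=(1+o(1))\delta/C$ and $(\mathsf dQ)^2=O(\delta\langle D\rangle+\delta/C^2)$.
2. Suppose also that $x_k-1=O(\eta_k)$, and that $\mu=0$ or $Q\le\sqrt C$. Then
$$\mathsf dF_\mu=\langle yZ\rangle+\frac{q^2j}{2C}\operatorname{Var}(y)+o(\langle y\eta^2\rangle).$$
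Here $Z_k=-1$ if $x_k=0$ and $u_k\notin\operatorname{supp}\varrho$. Otherwise $Z_k=(1+g(u_k))(x_k-x_k^0)-S(u_k)$.

Both lemmas are proved in Appendix C. Since $0\le y_k\le b_k$, dropping the cross terms of the variance gives

$$\frac{q^2j}2\operatorname{Var}(y)\le\langle yn\rangle,\qquad\text{with equality when }\ell=e_k.\tag{11}$$

**Proposition 9.** With suitable parameters, Algorithm 1 has regret at most $(1+2\theta)\kappa\ln T+O(1)$ for all $T$.

*Proof.* Let $B$ be a convex, nonincreasing $C^2$ function on $[0,\infty)$ that is eventually zero, with $B'=-\mu_0$ on $[0,N_0]$ and $B''\le\epsilon_0$. We choose $c_0,\epsilon_0,N_0,m$ in this order. Let $C_0$ be the initial value of $C$. We prove by induction that

$$\Phi:=\|s\|_p-C+B(Q)\le B(0)+(1+2\theta)\kappa\ln(C/C_0).\tag{12}$$

This suffices, because the regret is at most $\Phi+m$ and $C\le T+m$.

Step 4 of the algorithm leaves $Q$ unchanged. When it acts, it leaves $\Phi\le B(0)$, so it preserves (12). For large $m$, the induction hypothesis therefore gives $0\le\|s\|_p-C\le C^{1/4}$. Also, $\mu>0$ only when $Q$ is bounded.

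Take $c_0\le\min\{1/4,(p-1)/2\}$. Outside $\operatorname{supp}\varrho$, the bracket in Step 1 is at most $3-u_k^p/(2q)$, so $x_k=0$ for $u_k>u_1$. On $\operatorname{supp}\varrho$ the bracket is positive. Moreover $x_k-1=O(\eta_k)$. Hence Lemma 8 applies.

If $x_k=0$, then $Z_k=-1$. Otherwise, with $g,D,S$ evaluated at $u_k$,

$$Z_k+\frac{n_k}C=-S+(1+g)c_0\big(D-\langle D\rangle\big)+\frac{\langle n\rangle}C+o(\eta_k^2).$$

Choose $c_0$ so that $(1+g)c_0\le c_1/2$ on $[0,u_1]$. We have $1+g\ge0$, and either $1+g\ge1/2$ or $D$ is bounded below by a positive constant. By Lemma 7, in all cases

$$Z_k+\frac{n_k}C\le-c_2\big(\bar D(u_k)+\langle D\rangle\big)+\frac{\langle n\rangle}C+o(\eta_k^2),$$

where $c_2>0$ does not depend on $B$.

Next, $\mathsf d\Phi\le\mathsf dF_\mu+\frac{\epsilon_0}2(\mathsf dQ)^2$. For small $\epsilon_0$, Lemma 8 and (11) give

$$\mathsf d\Phi\le\delta\Big(-\frac{c_2}2\langle D\rangle+\frac{\langle n\rangle+o(1)}C\Big).$$

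If $Q\le N_0$, then $\mu=\mu_0$ and $\langle n\rangle\le(1+\theta)\kappa$. If $Q>N_0$, then $\langle D\rangle=\Omega(N_0/C)$, because $\varrho=O(D)$. Since $\langle n\rangle\le2p\kappa$, the bracket is then negative for large $N_0$.

In both cases $\mathsf d\Phi\le(1+2\theta)\kappa\,\mathsf d\ln C$ once $m$ is large. ∎

**Proposition 10.** We have $\liminf_T R^{(p)}_{T,K}/\ln T\ge\kappa$.

*Proof.* Fix an interior $\beta^*$ and put $b^*=(\beta^*)^{1/q}$. Consider a strategy with guarantee $R\le R^{(p)}_{T,K}+1$. By Proposition 9, $R=O(\ln T)$. Take $M=L$, choose $\mu>0$ so that $j=(1-\theta)/(2q)$, and set

$$\Psi=F_\mu-\Lambda\|\beta-\beta^*\|^2,\qquad\Lambda=\ln^2T.$$

At all times $\Psi\le\|s\|_p-C\le R$.

*Opening.* The adversary plays $\ell_k=\min_ib_i^*/b_k^*$ for $\lceil\ln^8T\rceil$ rounds. Whatever the learner does, afterwards $b=b^*$ and $C=b\cdot s=\|s\|_p\langle u\rangle$. Hence

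$$R\ge\|s\|_p-C=\|s\|_p\langle D\rangle\ge C\langle D\rangle.$$

So $u=\mathbf 1+o(1)$, where $D=(p-1+o(1))\varrho$. Since $\mu<p-1$, it follows that $\Psi\ge0$.

*The invariant.* While $\Psi\ge0$, we have $0\le\|s\|_p-C\le R$, $Q\le R/\mu$, and $\beta=\beta^*+o(1)$. Each round moves $u$ by $O(1/C)$. The bound on $Q$ therefore keeps $u$ within $O(\sqrt{R/C})$ of $\mathbf 1$. The hypotheses of Lemma 8 on the state hold, and every $\eta_k$ is of order $\eta_*:=(\langle D\rangle+1/C)^{1/2}$.

Since $\mathsf d\beta=q\beta(\delta-y)/C+O(C^{-2})$, the penalty changes by $\frac\Lambda C\langle yf\rangle+o(1/C)$. Here $f$ is bounded, $\langle f\rangle=0$, and $\Lambda/C=o(\eta_*)$.

*The adversary's move.* Write the learner's move as $r=\beta\odot x$, so that $\langle x\rangle=1$. The loss $e_k$ changes $\Psi$ by $\beta_kb_k(x_k-1)+O(\eta_*)$. If some $x_k-1$ exceeds a large multiple of $\eta_*$, the adversary plays $e_k$ and gains at least $C^{-1/2}$.

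Otherwise $\langle x\rangle=1$ forces $x=\mathbf 1+O(\eta_*)$. By Lemma 8 and (11), the loss $e_k$ then gives

$$\frac{\mathsf d\Psi}{\beta_kb_k(1+g(u_k))}=x_k-x_k^0-S(u_k)+\frac{n_k-\Lambda f_k}C+o(\eta_*^2).$$

Average over $k$ with weights $\beta$. The terms $x-x^0$ and $f$ have mean zero. By (10), $-S\ge cD$ near $1$ for some $c>0$. The average is therefore at least $(\langle n\rangle-o(1))/C$.

In both cases some $e_k$ achieves

$$\mathsf d\Psi\ge\big((1-\theta)\kappa(\beta^*)-o(1)\big)\,\mathsf d\ln C,$$

which also preserves the invariant. At the end $\sum_kL_k\ge T$ and $L_k=C/b_k$, so $C=\Omega(T)$. Thus $R\ge\Psi\ge((1-\theta)\kappa(\beta^*)-o(1))\ln T$. Let $\theta\to0$ and optimize over $\beta^*$. ∎

### 4.5 Proofs of Main Results

*Proof of Theorem A.* By Propositions 9 and 10, the limit is $\kappa$. It remains to show that a maximizer of $\kappa(\beta)$ is uniform on its support.

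Let $\phi(t)=t^{1+1/q}(1-t)$. Both terms of $\phi'''$ are negative multiples of negative powers of $t$, so $\phi''$ is strictly convex. If a maximizer had coordinates $0<t_1<t_2$, optimality would give $\phi'(t_1)=\phi'(t_2)$ and $\phi''(t_1)+\phi''(t_2)\le0$. But then

$$0=\int_{t_1}^{t_2}\phi''<\frac{t_2-t_1}2\big(\phi''(t_1)+\phi''(t_2)\big)\le0,$$

a contradiction. The uniform distribution on $m$ coordinates gives $\frac q4(m-1)m^{-1-1/q}$. ∎

*Proof of Theorem B.* Combine Propositions 3 and 6. The constant $\omega_K$ is finite by Theorem C. ∎

*Proof of Theorem C.* *Lower bound.* Put $a=1/(K-1)$, $\beta=(1,a,\dots,a)/2$ and $v=(1,-a,\dots,-a)$. Let $\ell=e_1$ with probability $a/(1+a)$, and $\ell=\mathbf 1-e_1$ otherwise. This law is balanced, with $c=a/(2+2a)$. Also $\mathbb E(v\cdot(\beta\odot\ell))^2=a/4$ and $|v|_\beta^2=4$.

For a barrier $\psi$, let $\phi(t)=\psi(tv)$. Restricting $\vartheta$ to multiples of $v$ in (4) gives $\phi''(t)\ge a/(8+32ct^2)$. Now $e_1-\beta=v/2$, and the other vectors $e_k-\beta$ average to $-v/2$. By convexity, the width is at least

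$$\frac14\int_{\mathbb R}\phi''\ \ge\ \frac{\pi a}{64\sqrt c}=\frac{\pi\sqrt{2K}}{64(K-1)}.$$

*Upper bound.* Take $\psi(z)=\sum_k\phi_k(z_k)$ with $1/\phi_k''(t)=2(K+t^2/\beta_k^2)$. A balanced law has $c_P\le\min_k\beta_k\le1/K$ and $\mathbb E(\beta_k\ell_k-c_P)^2\le c_P\beta_k$. Hence

$$\tfrac12\mathbb E\|\beta\odot\ell\|^2_{\psi,z}\le\sum_k\frac{\mathbb E(\beta_k\ell_k-c_P)^2}{2\phi_k''(z_k)}\le1+c_P|z|_\beta^2.$$

We have $d_k:=\int\phi_k''=\pi\beta_k/(2\sqrt K)$. Let $\phi_k'$ range from $-(1-\beta_k)d_k$ to $\beta_kd_k$. The width is then $\sum_k\beta_k(1-\beta_k)d_k\le\pi/(8\sqrt K)$.

*Two machines.* Under a balanced law, $\beta_1\ell_1-\beta_2\ell_2$ has mean zero and lies in $[-\beta_2,\beta_1]$. Its variance is therefore at most $\beta_1\beta_2$. Also $\ell_1+\ell_2\ge1$ gives $c_P\ge\beta_1\beta_2$.

So $\psi(t,-t)=\phi(t)$ is a barrier when $\phi''(t)=\beta_1\beta_2/(2+2t^2)$. With $d=\pi\beta_1\beta_2/2$, let $\phi'$ range from $-\beta_2d$ to $\beta_1d$. The width is $\beta_1\beta_2d\le\pi/32$, which matches the lower bound. ∎

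## 5 Conclusions

We determined the leading term of the minimax regret for every $\ell_p$ global cost with $p>1$ and every number of machines. The regret is logarithmic for finite $p$ and grows as a cube root for the makespan. In both cases the constant comes from equalizing over decisive losses along the frontier of achievable states.

It remains open to evaluate $\omega_K$ for $K\ge3$, and to find the best makespan constant when the horizon is unknown.

## Appendix A. Proof of Lemma 4

Let $M=L+K\mathbf 1$, so that $C\ge1$. From $1/C=\sum_k1/M_k$ we get the exact identity $\mathsf dC=\sum_k\beta_k\beta_k^+\ell_k$. In particular $\mathsf dC\le1$.

Put $\epsilon=C^{-1/3}$. Let $f=-1$ on $(-\infty,0]$. Continue it by $f'=(f^2+\epsilon^2)/5$ until it reaches $1$, at a point $w\le5\pi/\epsilon$, and set $f=1$ afterwards. Let $U(y)=\int_0^y(1+f)\ge0$. As $C$ grows, $w$ increases and $U$ decreases pointwise.

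We keep virtual loads $s$, initially zero. The potential is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007):

$$V=\min_{a\in\mathbb R}\Big\{a+\sum_k\beta_kU(s_k-a)\Big\}.$$

A minimizer $a$ satisfies $\sum_k\beta_kf(s_k-a)=0$. Play $r_k=\beta_k(1-f(s_k-a))$, and set $s_k^+=\max\{s_k,a\}+r_k\ell_k$.

*The loads stay close together.* Only machines with $s_k<a+w$ receive work, and every $s_k^+\ge a$. By induction, $\max s-\min s\le w+1$. Also $\min s-w\le a\le V\le\max s$. Therefore

$$V-a\le2w+1,\qquad\max s\le V+2w+1.$$

*One round.* Let $y=(s_k-a)_+$. The logarithm of $f^2+\epsilon^2$ is $\frac25$-Lipschitz, and $r_k\le2\beta_k\le2$. Hence

$$U(y+r_k)-U(y)\le r_k(1+f(y))+\frac{r_k^2}2\cdot\frac{e^{4/5}}5\big(f(y)^2+\epsilon^2\big)\le\beta_k(1+\epsilon^2),$$

where we used $2e^{4/5}\le5$. By convexity, the increase over a step $r_k\ell_k$ is at most $\ell_k$ times this bound.

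Evaluate $V^+$ at the old $a$, and use $\beta_k^+\le\beta_kC^+/C$. This gives

$$\mathsf dV\le\Big(1+\epsilon^2+\frac{V-a}C\Big)\mathsf dC\le\big(1+34\,C^{-2/3}\big)\mathsf dC.$$

Initially $V\le0$, and $C^+\le2C$. Summing gives $V\le C+162\,C^{1/3}$. Finally, $2w+1\le33\,C^{1/3}$. ∎

## Appendix B. Proof of Lemma 5

Fix $\beta_0\in\mathcal K$ and a $\beta_0$-barrier $\psi$ of width less than $\omega$, with $\psi(0)=0$. The vectors $e_k-\beta_0$ positively span $\mathbb V$. So $\nabla\psi$ is bounded and the width is nonnegative. Choose $a>0$ so that the widths of $\psi$ and $a\psi_0$ sum to less than $\omega$.

Every $\beta$-balanced law has $c_P\ge\min_k\beta_k/K$. If a Hessian dominates $a\nabla^2\psi_0(z)$, the left side of (4) is at most $(1+\|z\|)^{3/2}/a$. Hence there is an $N$ such that this domination alone implies (4) for $\|z\|\ge N$ and all $\beta\in\mathcal K$.

Let $\tau$ be smooth, convex, nondecreasing and bounded below, and equal to the identity on $[\min_{\|z\|\le N+1}\psi(z),\infty)$. Put $\tilde\psi=\tau\circ\psi+a\psi_0$. This function has all the listed regularity properties, and its width at $\beta_0$ is less than $\omega$.

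On $\|z\|\le N$, the Hessian of $\tilde\psi$ strictly exceeds that of $\psi$, so (4) holds strictly at $\beta_0$. The set of pairs $(\beta,P)$ with $\beta\in\mathcal K$ and $P$ balanced is compact. Therefore (4) persists for $\beta$ near $\beta_0$. So does the width bound, because $\tilde\psi$ is Lipschitz.

Cover $\mathcal K$ by finitely many such neighborhoods, and take a smooth partition of unity subordinate to the cover. Convex combinations preserve (4) and the width bound. ∎

## Appendix C. Proofs for Section 4.4

*Proof of Lemma 7.* Fix a smooth, compactly supported $\varrho_1\ge0$ that equals $t^2/2$ near $0$ and has $\varrho_1''\le1$. To obtain one, flatten $t^2/2$ to a constant and then cut it off slowly. Put $\varrho(u)=\epsilon^2\varrho_1((u-1)/\epsilon)$.

Take $\epsilon$ small. On an interval of length $O(\epsilon)$ containing the support, $\Gamma''\ge(1+\theta/2)/(2q)$ and $g=O(\epsilon)$. Since $\Gamma(1)=g(1)=0$, strong convexity gives $qg^2\ge(1+\theta/2)\Gamma$ and $0\le\Gamma\le(u-1)g$. Hence

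$$S\ge(1-O(\epsilon))qg^2-(1+O(\epsilon))\Gamma\ge(\theta/2-O(\epsilon))\Gamma,$$

and $\Gamma$ is at least a constant multiple of $D$ on this interval.

Outside the interval, put $t=(u^p-1)/q$. Then $S=1-u^{p-1}(1-t)$. Since $u^{p-1}=(u^p)^{1/q}\le1+t$, we get $S\ge\min\{1,t^2\}$. This is bounded below, while $D$ is bounded on $[0,u_1]$. ∎

*Proof of Lemma 8.* Write $\sigma=\|s\|_p$, and put

$$\nu=\big\langle(u+xy/\sigma)^p\big\rangle^{1/p},\qquad\gamma=\big\langle(1+y/C)^{-q}\big\rangle^{-1/q}.$$

The exact updates are

$$\sigma^+=\sigma\nu,\qquad C^+=C\gamma,\qquad\beta^+=\beta\Big(\frac\gamma{1+y/C}\Big)^q,\qquad u^+=\frac{u+xy/\sigma}\nu\Big(\frac{1+y/C}\gamma\Big)^{q-1}.$$

Let $\iota=\langle y(u^{p-1}x-1)\rangle=O(\delta)$. Since $0\le y\le1$, Taylor expansion gives

$$\mathsf dC=\delta-\frac{q+1}{2C}\operatorname{Var}(y)+O(\delta/C^2),\qquad\mathsf d(C\beta)=\beta\Big((q+1)\delta-qy+O\Big(\frac{y+\delta}C\Big)\Big).\tag{13}$$

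Also $\mathsf d\sigma=O(\delta)$. For the coordinates with $u$ in a fixed neighborhood of $\operatorname{supp}\varrho$,

$$C\,\mathsf du=y\big(x+(q-1)u\big)-qu\delta-u(\mathsf d\sigma-\delta)+O\big((y+\delta)C^{-3/4}\big).\tag{14}$$

The other coordinates contribute to neither $Q$ nor $Q^+$.

*Part 1.* The first claim follows from (13). Both $\varrho$ and $|\varrho'|$ are $O(\bar D^{1/2})$, so

$$|\mathsf dQ|=O\big(\langle(y+\delta)(\bar D^{1/2}+1/C)\rangle\big).$$

The Cauchy–Schwarz inequality gives the second claim.

*Part 2.* Call a term *negligible* if it is $o(\langle y\eta^2\rangle)$, and write $\simeq$ for equality up to such terms. For every $k$, we have $\eta_k\ge C^{-1/2}$ and $\langle\eta^2\rangle\le2\eta_k^2$. Hence $C^{-3/4}\langle(y+\delta)\eta\rangle$ is negligible.

For $1/2\le u\le u_1$,

$$(u+xy/\sigma)^p=u^p+\frac{pu^{p-1}xy}\sigma+\frac{p(p-1)y^2}{2C^2}\big(1+O(\eta)\big).$$

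For the other coordinates, the same formula holds with error $o(y/C)$, and $\eta$ is bounded below. Averaging and taking the $p$-th root yields

$$\mathsf d\sigma\simeq\delta+\iota+\frac{p-1}{2C}\operatorname{Var}(y).\tag{15}$$

In particular, $\mathsf d\sigma-\delta=O(\langle y\eta\rangle)$.

Now suppose that $Q\le\sqrt C$. Each of $u\varrho'$ and $J$ equals a multiple of $u-1$ plus $O(D)$. Since $\langle u-1\rangle=-\langle D\rangle$, their averages are $O(\langle D\rangle)$.

A nonnegative function with bounded second derivative satisfies $\varrho'^2\le2\|\varrho''\|_\infty\varrho$. So these averages are also $O(\sqrt{Q/C})=o(1)$. Combining the two bounds,

$$\langle u\varrho'\rangle,\ \langle J\rangle=o\big(\langle D\rangle^{1/2}\big).\tag{16}$$

Expand $Q$ to second order using (13) and (14). By (16), the term $\langle u\varrho'\rangle(\mathsf d\sigma-\delta)$ is negligible. In the second-order term we may replace $\varrho''$ by $1$ and $C\,\mathsf du$ by $q(y-\delta)$, at a cost of $O(\langle(y+\delta)\eta\rangle/C)$. Thus

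$$\mathsf dQ\simeq\big\langle y\big(\varrho'\,(x+(q-1)u)-q\varrho-\langle J\rangle\big)\big\rangle+\frac{q^2}{2C}\operatorname{Var}(y).\tag{17}$$

Combine (13), (15) and, if $\mu>0$, (17). Since $p+q=q^2(p-1)$, the variance has coefficient $q^2j/(2C)$. The identity $q(uD'-D)=u^p-1$ shows that the coefficient of $y$ is

$$(1+g)(x-u)+q(ug-\Gamma)+\mu\langle J\rangle.$$

The same identity gives $x^0=u+\Gamma-q(ug-\Gamma)-\mu\langle J\rangle$. Substituting, the coefficient of $y$ equals

$$(1+g)(x-x^0)-S-\mu g\langle J\rangle.$$

For $u\le u_1$, the last term is $o(\eta^2)$ by (16). If $x=0$ and $u\notin\operatorname{supp}\varrho$, the coefficient is $-1+\mu\langle J\rangle=-1+o(\eta^2)$. These two cases cover all coordinates. ∎
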